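# On a short proof of the regularization theorem for monotone mixed complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Martínez and Svaiter studied inexact Tikhonov regularization of a solvable mixed complementarity problem (MCP) with a continuous monotone operator. They proved that, if the residuals are at most of the order of the vanishing regularization parameter, then the iterates and their multipliers are bounded and all limit points solve the MCP. If the residuals are of smaller order, the iterates converge to the minimum norm solution. We obtain the whole theorem by evaluating one affine identity at a solution, at an arbitrary feasible point and at an interior point. The proof uses neither exact regularized solutions, nor the convexity of the solution set, nor the projection theorem.

**Keywords.** Mixed complementarity, variational inequalities, Tikhonov regularization, inexact solutions, minimum norm solution.

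**AMS:** 90C33, 90C30

## 1 Introduction

Mixed complementarity problems provide a common format for nonlinear systems, optimality conditions and equilibrium models. See [4]. In this paper the MCP is the problem of finding $x\in\Omega$ such that

$$\langle F(x),y-x\rangle\ge 0\quad\text{for all}\quad y\in\Omega, \tag{1}$$

where $F=(f_1,\dots,f_n):\Omega\to\mathbb R^n$ and

$$\Omega=\{x\in\mathbb R^n \mid \ell\le x\le u\},\qquad -\infty\le \ell_i<u_i\le\infty,\quad i=1,\dots,n. \tag{2}$$

Varying one coordinate of $y$ at a time gives the usual equivalent form of (1): $f_i(x)$ is nonnegative if $x_i=\ell_i$, nonpositive if $x_i=u_i$, and zero otherwise. The operator $F$ is *monotone* on $\Omega$ if

$$\langle F(x)-F(y),x-y\rangle\ge0\quad\text{for all}\quad x,y\in\Omega. \tag{3}$$

Tikhonov regularization replaces $F(x)$ by $F(x)+\varepsilon x$, with $\varepsilon>0$. For a solvable problem with continuous monotone $F$, the exact regularized solutions tend to the minimum norm solution as $\varepsilon\to0$. See [2] and [4, Section 12.2]. Andreani, Martínez and Svaiter [1, Theorem 3] proved a version in which stationarity and complementarity both hold only approximately, and in which the multipliers are also controlled.

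Their proof estimates the error terms one by one and completes squares to bound the iterates. It bounds the multipliers by contradiction. To identify the limit, it invokes the fact that the solution set is closed and convex, together with the uniqueness of projections. Another standard way to treat errors is to compare the computed point with the exact regularized solution. This requires an existence theorem, a stability estimate and the convergence theorem for the exact case. See [7, Theorems 2.2 and 3.2, Corollary 3.4] for errors in the data, and [3, 8] for error measures related to gap functions.

Here we prove the full theorem of [1] without these auxiliary results. We keep the multipliers fixed and regard the complementarity residual as a function of the point. This function is affine and nonnegative on $\Omega$, and the theorem follows from its expansion about the current iterate.

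The individual devices are known. Testing a regularized problem at a solution of the original one, and characterizing the limit by a variational inequality on the solution set, go back at least to Browder [2]. Inequality (12) below is a rearrangement of inequality (41) of [1]. Bounding multipliers by evaluation at a strictly feasible point is the Slater argument of Lagrangian duality. See, for example, [6]. Our contribution is to combine them into a shorter, self-contained proof.

Section 2 recalls the inexact solutions of [1]. Section 3 contains the theorem and its proof. In Section 4 we compare the two proofs.

## 2 Inexact solutions of the perturbed MCP

The definitions in this section follow [1]. The norm is Euclidean, and

$$I_1=\{i\mid \ell_i>-\infty\},\qquad I_2=\{i\mid u_i<\infty\}.$$

We call $(x,v,w)\in\mathbb R^{3n}$ *admissible* if

$$x\in\Omega,\qquad v,w\ge0,\qquad v_i=0\ \text{ for } i\notin I_1,\qquad w_i=0\ \text{ for } i\notin I_2. \tag{4}$$

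We say that $v,w$ are *multipliers* for $x$ if, in addition,

$$F(x)-v+w=0,\qquad \sum_{i\in I_1}(x_i-\ell_i)v_i=\sum_{i\in I_2}(u_i-x_i)w_i=0. \tag{5}$$

Fix $K>0$ and a sequence of positive numbers $\varepsilon_k\to0$. The residuals of an admissible triple $(x_k,v_k,w_k)$ in the $k$-th perturbed problem are

$$\delta_k=F(x_k)+\varepsilon_kx_k-v_k+w_k, \tag{6}$$

$$\alpha_k=\sum_{i\in I_1}([x_k]_i-\ell_i)[v_k]_i\ge0,\qquad \beta_k=\sum_{i\in I_2}(u_i-[x_k]_i)[w_k]_i\ge0. \tag{7}$$

The triple is an *inexact solution* of that problem if

$$\sqrt{\|\delta_k\|^2+\alpha_k^2+\beta_k^2}\le K\varepsilon_k. \tag{8}$$

The second part of the theorem is stated in terms of

$$\theta_k=\sqrt{\|\delta_k\|^2+2\varepsilon_k(\alpha_k+\beta_k)}. \tag{9}$$

## 3 Convergence under vanishing perturbations

**Theorem 1** (Andreani, Martínez and Svaiter). *Let $F$ be continuous and monotone on $\Omega$, and let the MCP (1–2) be solvable. Let $0<\varepsilon_k\to0$, and let $(x_k,v_k,w_k)$ be admissible triples that satisfy (8). Then $\{(x_k,v_k,w_k)\}$ is bounded and, for each of its limit points $(\bar x,\bar v,\bar w)$, the point $\bar x$ solves the MCP with multipliers $\bar v,\bar w$.*

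*If also $\theta_k/\varepsilon_k\to0$, then the MCP has exactly one solution of minimum norm, and $\{x_k\}$ converges to it.*

*Proof.* Put $d_k=\delta_k/\varepsilon_k$ and $\gamma_k=(\alpha_k+\beta_k)/\varepsilon_k$. By (8), $\|d_k\|\le K$ and $0\le\gamma_k\le 2K$. The affine function

$$c_k(y)=\sum_{i\in I_1}(y_i-\ell_i)[v_k]_i+\sum_{i\in I_2}(u_i-y_i)[w_k]_i \tag{10}$$

is nonnegative on $\Omega$. Its value at $x_k$ is $\varepsilon_k\gamma_k$ and its gradient is $v_k-w_k=F(x_k)+\varepsilon_k(x_k-d_k)$. So, for all $y$,

$$c_k(y)+\langle F(x_k),x_k-y\rangle=\varepsilon_k\big[\gamma_k-\langle x_k-d_k,\,x_k-y\rangle\big]. \tag{11}$$

*Take $y=z$, any solution of the MCP.* By (3) and (1), $\langle F(x_k),x_k-z\rangle\ge\langle F(z),x_k-z\rangle\ge0$. Thus the left-hand side of (11) is nonnegative, and

$$\langle x_k-d_k,\,x_k-z\rangle\le\gamma_k. \tag{12}$$

Hence $\|x_k\|^2\le (K+\|z\|)\|x_k\|+K\|z\|+2K$, so $\{x_k\}$ is bounded. Since $F$ is continuous and $\Omega$ is closed, $\{F(x_k)\}$ is bounded too. Moreover, the right-hand side of (11) tends to zero for each fixed $y$.

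*Take any $y\in\Omega$.* Let $\bar x\in\Omega$ be a limit point of $\{x_k\}$. Dropping $c_k(y)\ge0$ from (11) and passing to the limit along a subsequence, we get $\langle F(\bar x),\bar x-y\rangle\le0$. So $\bar x$ solves the MCP.

*Take $y$ with $\ell_i<y_i<u_i$ for all $i$.* By (11), $\{c_k(y)\}$ is bounded. In (10) the nonnegative numbers $[v_k]_i$ and $[w_k]_i$ have fixed positive coefficients, and the remaining components of $v_k,w_k$ are zero. So $\{v_k\}$ and $\{w_k\}$ are bounded. Since $\varepsilon_k,\delta_k,\alpha_k,\beta_k\to0$, every limit point of $\{(x_k,v_k,w_k)\}$ satisfies (4–5).

Finally, suppose that $(\theta_k/\varepsilon_k)^2=\|d_k\|^2+2\gamma_k$ tends to zero, and let $\bar x$ be a limit point of $\{x_k\}$. For every solution $z$, (12) gives $\langle\bar x,z-\bar x\rangle\ge0$ in the limit. Therefore,

$$\|z\|^2=\|\bar x\|^2+2\langle\bar x,z-\bar x\rangle+\|z-\bar x\|^2\ \ge\ \|\bar x\|^2+\|z-\bar x\|^2. \tag{13}$$

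Thus the solution $\bar x$ has strictly smaller norm than every other solution. Only one point can have this property, so the bounded sequence $\{x_k\}$ converges to it. $\square$

## 4 Final remarks

The proof of Theorem 1 saves work over that of [1] in three places.

1. Identity (11) replaces the chain of inequalities (36–41) of [1], including the separate estimates for the lower and upper bounds. The completion of squares that follows that chain is not needed.
2. The same identity bounds the multipliers, so there is no coordinatewise argument by contradiction.
3. The existence and uniqueness of the minimum norm solution come out of (13). In [1] they are imported from the closedness and convexity of the solution set, usually proved through Minty's lemma, and from the projection theorem.

Besides continuity, the only facts used above are the Cauchy–Schwarz inequality and the Bolzano–Weierstrass theorem.

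The proof in [1] also produces an explicit norm estimate, numbered (42) there. Although Theorem 1 does not need it, it is not lost. Substituting

$$2\langle x_k-d_k,x_k-z\rangle=\|x_k\|^2+\|x_k-z-d_k\|^2-\|z\|^2-\|d_k\|^2$$

in (12), we obtain, for every solution $z$,

$$\|x_k\|^2\le\|z\|^2+(\theta_k/\varepsilon_k)^2\le\|z\|^2+K^2+4K.$$

Monotonicity was used only to pass from $\langle F(z),x_k-z\rangle\ge0$ to $\langle F(x_k),x_k-z\rangle\ge0$. This implication, required for all pairs of points of $\Omega$, is the definition of pseudomonotonicity. So Theorem 1 and its proof remain valid for continuous pseudomonotone $F$, for any given sequence of inexact solutions. We make no claim about the existence of such a sequence in that case. For earlier work on the regularization of pseudomonotone problems, see [5, 9].
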